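\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\given}{\,|\,}
\newcommand{\law}{\textsf{Law}}
\newcommand{\rd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{A Short Proof of Agreement and Statistical Efficiency\\ in the Bayesian Sampling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sampling model of group learning, Bayesian agents on a connected network repeatedly send their neighbors samples from their posteriors. Deshpande, Mossel and Sohn proved that the agents agree in the limit and that, under two assumptions on the signals, they agree on the posterior given all the signals. We derive both conclusions from two short computations with conditional expectations. Agreement follows from an exact identity for a single round of communication, with no averaging of samples. Efficiency follows because one nonnegative random variable has mean zero.

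The proof needs only one of the two assumptions. With a few more lines it covers every signal structure that has densities, and it gives a rate of convergence under a moment condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Why should agents who exchange only random guesses end up with the best possible posterior?

For agents who announce their beliefs exactly, the matter is well understood. Following Aumann~\cite{Aum76}, it was shown in~\cite{GP82,BV82,PK90} that repeated announcements lead to agreement. When the state is binary and the private signals are conditionally independent, the agreed belief is the posterior given all the signals~\cite{DS99,Ost12,MST11}, see also~\cite{MT17,MMST18}. Agents who see only each other's actions also agree, up to indifference~\cite{GK03,RSV09}, but they may lose information.

Work in cognitive science, see e.g.~\cite{VGGT14}, suggests a third kind of agent, who reports a sample from her posterior. Deshpande, Mossel and Sohn~\cite{DMS22} analyzed this \emph{sampling model} on networks. Their main result is that the agents agree and that the limit is Bayes optimal. They prove agreement by contradiction, showing that an agent could otherwise improve her estimate by mixing in a long empirical average of a neighbor's samples. They then prove optimality, following~\cite{MST11}, from the equality case of a conditional Chebyshev sum inequality. In this work we give a simpler proof that uses neither step.

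\subsection{An outline of the argument}

Suppose that two neighbors estimate a bounded function of the state. We show that their mean squared disagreement at time $t$ \emph{equals} the sum of two covariances, each between one agent's next update and the sample she has just received. The updates are increments of bounded martingales, so they tend to zero. Hence so does the disagreement.

Next, let $X$ be the probability that the agents finally assign to an event, and let $W$ be its probability given all the signals. The error $W-X$ is orthogonal to anything known to a single agent, and so to sums of such quantities. The difference between the log-odds of $W$ and of $X$ is such a sum. It also has the same sign as $W-X$. This is possible only if $W=X$.

The earlier ideas on which these two steps draw are discussed in Section~\ref{subsec:comparison}.

\section{Models and main results}\label{sec:model}

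In Section~\ref{subsec:model}, we recall the model and state Theorems~\ref{thm:agreement} and~\ref{thm:efficiency}, which together contain the main result of~\cite{DMS22}. In Section~\ref{subsec:densities}, we state the corresponding result for signals with densities.

\subsection{The sampling model}\label{subsec:model}

Let $G=(V,E)$ be a finite undirected graph with $V=[n]$, and write $\partial i$ for the set of neighbors of $i$. The state $\theta\in\R^d$ has prior $\nu$. Given $\theta$, the private signals $S_1,\dots,S_n\in\R^d$ are independent with laws $\P_i(\cdot\given\theta)$. We write $S=(S_1,\dots,S_n)$. At time $t\geq1$, the information and the posterior of agent $i$ are
\[
\HH_i(t):=\sigma\big(S_i,(Y_j(s))_{j\in\partial i,\,s<t}\big),\qquad \nu_i(t):=\law(\theta\given\HH_i(t)).
\]
She draws $Y_i(t)\sim\nu_i(t)$ using fresh independent randomness and sends it to her neighbors. Let $\HH_i(\infty)$ be the $\sigma$-algebra generated by $\bigcup_t\HH_i(t)$, and let $\FF$ be generated by all signals and all messages. Because the randomness is fresh,
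\begin{equation}\label{eq:model}
\law\big(Y_i(t)\given\theta,S,(Y_j(s))_{j\in V,\,s<t}\big)=\nu_i(t)
\qquad\text{and}\qquad
\law(\theta\given\FF)=\law(\theta\given S).
\end{equation}
The first result is~\cite[Theorem 2.1]{DMS22}.

\begin{thm}[Agreement]\label{thm:agreement}
Almost surely, each $\nu_i(t)$ converges weakly to $\nu_i(\infty):=\law(\theta\given\HH_i(\infty))$, and $\nu_i(\infty)=\nu_j(\infty)$ whenever $i$ and $j$ lie in the same component of $G$.
\end{thm}

For efficiency we use the following condition from~\cite[Definition 2.2]{DMS22}.

\begin{defn}[Bayes law]\label{def:bayes}
The signals \emph{satisfy the Bayes law} if there is a function $f>0$ such that, for each Borel set $A$ with $0<\nu(A)<1$,
\begin{equation}\label{eq:bayes}
\P(\theta\in A\given S)=f(S)\,\nu(A)^{1-n}\prod_{i=1}^n\P(\theta\in A\given S_i)\quad\text{a.s.}
\end{equation}
\end{defn}

\begin{thm}[Statistical efficiency]\label{thm:efficiency}
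If $G$ is connected and the signals satisfy the Bayes law, then $\nu_i(\infty)=\law(\theta\given S)$ almost surely for every $i\in V$.
\end{thm}

This is~\cite[Theorem 2.4]{DMS22} with one hypothesis removed. There the signals must also have \emph{finite information}, meaning that the log-odds of each $\P(\theta\in A\given S_i)$ in~\eqref{eq:bayes} is integrable.

\subsection{Signal structures with densities}\label{subsec:densities}

Lemma 2.6 of~\cite{DMS22} asserts that the Bayes law holds whenever the signals have densities. This assertion is incorrect, because signals that are independent given $\theta$ need not be independent given the event $\{\theta\in A\}$.

\begin{eg}\label{eg:coins}
Let $\theta$ be uniform on $[0,1]$, and let $S_1,S_2$ be two tosses of a coin with bias $\theta$. When $S=(1,1)$, each private posterior has density $2x$ and the joint posterior has density $3x^2$. For $A=[0,1/2]$, equation~\eqref{eq:bayes} reads $\frac18=\frac18 f(1,1)$. For $A=(1/2,1]$, it reads $\frac78=\frac98 f(1,1)$. Thus the Bayes law fails.
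\end{eg}

The example does not affect Theorem~\ref{thm:efficiency}, but it shows that the intended applications need another justification. We therefore prove the following as well. Say that the signals \emph{have densities} if there are $\sigma$-finite measures $\mu_i$ and jointly measurable functions $p_i$ such that $\P_i(\rd s\given x)=p_i(s\given x)\,\mu_i(\rd s)$ for $\nu$-almost every $x$.

\begin{thm}\label{thm:densities}
If $G$ is connected and the signals have densities, then $\nu_i(\infty)=\law(\theta\given S)$ almost surely for every $i\in V$.
\end{thm}

No positivity or integrability condition is imposed. In particular, the theorem applies to discrete signals and to signals with nondegenerate Gaussian noise, under any prior.

\section{Proofs}\label{sec:proofs}

Sections~\ref{subsec:proof:agreement} and~\ref{subsec:proof:efficiency} contain the entire proof of the main result. Section~\ref{subsec:proof:densities} treats signals with densities. The only limit theorem for the dynamics that we need is L\'evy's upward theorem~\cite[Theorem 4.6.8]{Dur19}: for bounded $\xi$, we have $\E[\xi\given\HH_i(t)]\to\E[\xi\given\HH_i(\infty)]$ almost surely.

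\subsection{Proof of Theorem~\ref{thm:agreement}}\label{subsec:proof:agreement}

For a bounded Borel function $\varphi$, let $X_i(t):=\E[\varphi(\theta)\given\HH_i(t)]$ and $\Delta_i(t):=X_i(t+1)-X_i(t)$.

\begin{lemma}\label{lem:round}
For neighbors $i,j$ and every finite $t\geq 1$,
\begin{equation}\label{eq:round}
\E\big[(X_i(t)-X_j(t))^2\big]=\E\big[\Delta_i(t)\,\varphi(Y_j(t))\big]+\E\big[\Delta_j(t)\,\varphi(Y_i(t))\big].
\end{equation}
\end{lemma}

\begin{proof}
Dropping the argument $t$, we have
\[
\E\big[\Delta_i\,\varphi(Y_j)\big]
=\E\big[(\varphi(\theta)-X_i)\,\varphi(Y_j)\big]
=\E\big[(\varphi(\theta)-X_i)\,X_j\big]
=\E\big[(X_j-X_i)\,X_j\big].
\]
The first equality holds because $Y_j$ is $\HH_i(t+1)$-measurable, the second by the first part of~\eqref{eq:model}, and the third because $X_j$ is $\HH_j(t)$-measurable. Exchange $i$ and $j$, and add.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:agreement}}
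By L\'evy's theorem, $X_i(t)\to X_i(\infty)$ a.s., and so $\Delta_i(t)\to0$. Bounded convergence in~\eqref{eq:round} gives $X_i(\infty)=X_j(\infty)$ a.s.\ for neighbors, hence throughout each component. Since $X_i(t)=\int\varphi\,\rd\nu_i(t)$, it remains to let $\varphi$ range over a countable uniformly dense subset of $C_c(\R^d)$. Such a set determines both equality and weak convergence of probability measures. \qed

\subsection{Proof of Theorem~\ref{thm:efficiency}}\label{subsec:proof:efficiency}

Let $\ell(p):=\log\frac{p}{1-p}\in[-\infty,\infty]$ for $p\in[0,1]$, and use the convention $0\cdot(\pm\infty)=0$. The function $\ell$ is strictly increasing, and $p(1-p)\ell(p)$ is bounded.

\begin{lemma}\label{lem:sign}
Let $B$ be an event and let $\GG_i\subseteq\HH_i\subseteq\FF'$, $i\in[n]$, be $\sigma$-algebras. Put $Q_i:=\P(B\given\GG_i)$ and $W:=\P(B\given\FF')$. Suppose that $X:=\P(B\given\HH_i)$ does not depend on $i$ and that, for some $c\in\R$,
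\begin{equation}\label{eq:additive}
\ell(W)=c+\sum_{i=1}^n\ell(Q_i)\quad\text{a.s.\ on the event that every $\ell(Q_i)$ is finite.}
\end{equation}
Then $W=X$ almost surely.
\end{lemma}

\begin{proof}
Let $v:=X(1-X)$ and
\[
U:=v\,\big(c-\ell(X)\big)+\sum_{i=1}^n v\,\ell(Q_i).
\]
The first term is bounded. The others are integrable, since $\E[v\given\GG_i]\leq Q_i(1-Q_i)$ by Jensen's inequality. Each term is measurable with respect to some $\HH_i$, and $\E[W-X\given\HH_i]=0$ for all $i$. Therefore
\[
\E[(W-X)\,U]=0.
\]
On $\{v=0\}$ we have $W=X$ a.s., because $0\leq W\leq1$ and $\E[W\given\HH_1]=X\in\{0,1\}$ there. On $\{v>0\}$ every $\ell(Q_i)$ is a.s.\ finite, by integrability, so $U=v\,(\ell(W)-\ell(X))$. Hence $(W-X)\,U>0$ a.s.\ on $\{W\neq X\}$, and this event must be null.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:efficiency}}
Fix a Borel set $A$ with $0<\nu(A)<1$. Take $B=\{\theta\in A\}$, $\GG_i=\sigma(S_i)$, $\HH_i=\HH_i(\infty)$ and $\FF'=\FF$. By Theorem~\ref{thm:agreement}, $X$ does not depend on $i$, and by~\eqref{eq:model}, $W=\P(\theta\in A\given S)$. The ratio of~\eqref{eq:bayes} for $A$ and for $A^c$ gives~\eqref{eq:additive} with $c=(1-n)\,\ell(\nu(A))$. Lemma~\ref{lem:sign} now yields $\nu_i(\infty)(A)=\P(\theta\in A\given S)$ a.s. This equality is trivial when $\nu(A)\in\{0,1\}$. Letting $A$ range over boxes with rational corners completes the proof. \qed

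\subsection{Proof of Theorem~\ref{thm:densities}}\label{subsec:proof:densities}

We apply Lemma~\ref{lem:sign} to a different event. After the conversation, we show all the agents the true state and an independent decoy, in random order, and ask which is which.

By Bayes' theorem, $\law(\theta\given S_i)$ and $\law(\theta\given\FF)=\law(\theta\given S)$ have densities with respect to $\nu$, namely
\[
g_i(x)\propto p_i(S_i\given x)\qquad\text{and}\qquad w(x)\propto\prod_{i=1}^n g_i(x).
\]
By the tower property, $\nu_i(\infty)$ has density $q(x)=\E[w(x)\given\HH_i(\infty)]$. Here we take the conditional expectation under $\P\otimes\nu$, so that $q$ is jointly measurable. By Theorem~\ref{thm:agreement}, $q$ does not depend on $i$, up to null sets.

Take $\theta'\sim\nu$ and an event $B$ of probability $1/2$, independent of each other and of the whole process. Let $(a,b):=(\theta,\theta')$ on $B$ and $(a,b):=(\theta',\theta)$ on $B^c$. Suppose that $\GG\subseteq\FF$ and that $\law(\theta\given\GG)$ has density $g$ with respect to $\nu$. Then $g(\theta)>0$ a.s. Given $\GG$, the density of $(a,b)$ with respect to $\nu\otimes\nu$ is $g(a)$ if $B$ occurs and $g(b)$ otherwise. Thus
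\begin{equation}\label{eq:decoy}
\P(B\given\GG,a,b)=\frac{g(a)}{g(a)+g(b)}.
\end{equation}

Let $\GG_i$, $\HH_i$ and $\FF'$ be obtained by adjoining $(a,b)$ to $\sigma(S_i)$, $\HH_i(\infty)$ and $\FF$. Then $Q_i$, $X$ and $W$ are given by~\eqref{eq:decoy} with $g=g_i$, $q$ and $w$, respectively. In particular $X$ does not depend on $i$, and the product form of $w$ gives~\eqref{eq:additive} with $c=0$. By Lemma~\ref{lem:sign} we have $W=X$, that is,
\[
w(\theta)\,q(\theta')=q(\theta)\,w(\theta')\quad\text{a.s.}
\]
Since $\theta'\sim\nu$ is independent of $(\theta,w,q)$ and $w(\theta)>0$, Fubini's theorem shows that almost surely $q$ is a constant multiple of $w$, $\nu$-almost everywhere. Both are probability densities, so $q=w$. \qed

\section{Further discussions and future research directions}

In Section~\ref{subsec:comparison}, we compare the proof with earlier ones. In Section~\ref{subsec:rate}, we show that it is quantitative. Section~\ref{subsec:open} gives two questions.

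\subsection{A comparison with earlier proofs}\label{subsec:comparison}

\begin{enumerate}
\item The agreement proof in~\cite{DMS22} has each agent reconstruct her neighbor's limiting posterior. This takes a lemma on convex combinations of estimators, an auxiliary estimator, a law of large numbers for the samples, and a Ces\`aro estimate for the changing posteriors. Lemma~\ref{lem:round} replaces all four. It is close in spirit to the imitation principle~\cite{GK03,RSV09}, and to Aaronson's analysis~\cite{Aar05}, which charges disagreement to the growth of second moments for exact, coarsened and smoothed announcements. We have not seen the identity~\eqref{eq:round} stated before.

\item Lemma~\ref{lem:sign} shares two ingredients with~\cite{MST11,MT17,MMST18,DMS22}: log-odds add, and $W-X$ is orthogonal to each agent's information. Those proofs condition on $X$, show that a conditional covariance vanishes, and use the equality case of Chebyshev's sum inequality to conclude that $W$ is a function of $X$. Subtracting $\ell(X)$ reduces all this to a comparison of signs, and the weight $X(1-X)$ removes the need for a moment assumption. The idea of certifying aggregation by a sum of individually known terms with the correct sign comes from the separability conditions of DeMarzo and Skiadas~\cite{DS98,DS99} and Ostrovsky~\cite{Ost12}.

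\item Kong and Schoenebeck~\cite{KS22} have a short information-theoretic proof that consensus implies aggregation when all announcements are public. It conditions on the full transcript, which no agent sees on a general network, and so it does not give Theorem~\ref{thm:efficiency}.

\item The decoy in Section~\ref{subsec:proof:densities} is a Bayesian form of the principle of Halmos and Savage~\cite{HS49} that, in a dominated model, sufficiency can be checked on pairs of states.
\end{enumerate}

\subsection{Further discussions on the speed of convergence}\label{subsec:rate}

The speed of convergence is left open in~\cite{DMS22}. Because both of our computations can be carried out at a finite time, they give a polynomial bound.

\begin{prop}\label{prop:rate}
In the setting of Theorem~\ref{thm:efficiency}, let $D$ be the diameter of $G$ and let $0<\nu(A)<1$. Put $Z_i:=\ell(\P(\theta\in A\given S_i))$, and assume that $K:=\sum_i\|Z_i\|_2$ is finite. Then for all $t\geq1$,
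\[
\sum_{k=1}^n\E\Big[\big(\nu_k(t+1)(A)-\P(\theta\in A\given S)\big)^2\Big]\leq (nDK)^{4/3}\,t^{-1/3}.
\]
\end{prop}

\begin{proof}
Let $\varphi$ be the indicator of $A$ and let $W:=\P(\theta\in A\given S)$, so that $X_k(t)=\E[W\given\HH_k(t)]$. Put
\[
e(t):=\sum_k\|W-X_k(t)\|_2^2,\qquad \delta(t):=e(t)-e(t+1)=\sum_k\|\Delta_k(t)\|_2^2 .
\]
By Lemma~\ref{lem:round}, neighbors satisfy $\|X_i-X_j\|_2^2\leq2\delta^{1/2}$ at time $t$. Hence $\|X_i-X_k\|_2\leq 2D\delta^{1/4}$ for all $i,k$. Since $\ell(W)=c+\sum_iZ_i$ is integrable, so are $\log W$ and $\log(1-W)$, and by Jensen's inequality so is $\ell(X_k)$. Using $\ell'\geq4$ and then orthogonality,
\[
4\|W-X_k\|_2^2\leq\E\big[(W-X_k)(\ell(W)-\ell(X_k))\big]=\sum_{i=1}^n\E\big[(X_i-X_k)Z_i\big]\leq 2DK\delta^{1/4}.
\]
Summing over $k$ gives $e(t)^4\leq(nDK)^4\delta(t)$ for every $t$. If $e(t+1)>0$, then convexity of $x\mapsto x^{-3}$ shows that, for each $s\leq t$,
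\[
e(s+1)^{-3}-e(s)^{-3}\geq3\delta(s)\,e(s)^{-4}\geq(nDK)^{-4}.
\]
Summing over $s$ gives $e(t+1)^{-3}\geq t\,(nDK)^{-4}$, which is the claim.
\end{proof}

\subsection{Open problems}\label{subsec:open}

\begin{itemize}
\item Theorem~\ref{thm:agreement} needs no regularity of the signals. Does efficiency hold on every connected graph for all conditionally independent signals, with neither the Bayes law nor densities?
\item We do not know whether the exponent $1/3$ in Proposition~\ref{prop:rate} is sharp. What is the best exponent, and does it depend on $G$?
\end{itemize}

\end{document}
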